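# On the Unavoidable Reversals of Causal Discovery with Tiers and Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The FCI algorithm with tiered background knowledge is sound and complete in the large sample limit. We determine how steadily that limit can be approached. Consider two variables in a tier of size $w$ that is preceded by $m$ variables, and let $E=mw+w(w-1)/2$. We assume a faithful discrete or linear Gaussian model, with latent confounding allowed and no selection bias. For every method that converges to the output of FCI, some distribution makes the method reverse the edge between the two variables at least $(1/2-O(w^{-1/2}))E$ times as one sample grows, with probability arbitrarily close to one. A modification of FCI matches this bound up to the lower-order term. Without tiers, the optimal number of reversals is therefore $(1/4+o(1))w^2$, where the best lower bound we know of was linear. If causal sufficiency is known, the optimum lies between $m+w^2/8-O(w)$ and $m+w(w-1)/2$.

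## 1 INTRODUCTION

A causal discovery algorithm is usually judged by what it returns in the large sample limit. When latent confounding is allowed, the fast causal inference (FCI) algorithm returns a partial ancestral graph (PAG). This graph shows the edge marks shared by a Markov equivalence class of maximal ancestral graphs (MAGs) (Spirtes et al., 2000; Zhang, 2008). Andrews et al. (2020) proved that FCI stays sound and complete when the variables are divided into ordered tiers and every edge between tiers points forward. Later work has treated other kinds of knowledge (Wang et al., 2022; Venkateswaran and Perković, 2024; Bang and Didelez, 2025), and complete orientation under arbitrary knowledge is NP-hard (arXiv:2612.24476). These guarantees assume that the conditional independences are known.

An analyst sees instead a sequence of outputs, one for each sample size. The sequence cannot converge uniformly (Robins et al., 2003). Kelly and Mayo-Wilson (2010) proved more: any consistent method for learning directed acyclic graphs (DAGs) can be made to report $X\to Y$, then $X\leftarrow Y$, then $X\to Y$ again, each time with high probability. Their construction spends fresh variables on every reversal, so its length is linear in the number of variables. In the other direction, Schulte et al. (2010) showed that $w(w-1)/2$ changes of mind are necessary and sufficient to learn the whole equivalence class of a DAG on $w$ variables from a stream of true dependences.

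For a single edge, this leaves a gap between linear and quadratic. It also leaves open how much protection tiers provide. In this paper, we determine the optimal number of reversals, including the leading constant when latent confounding is allowed.

### 1.1 One Reversal for Each Earlier Variable

Suppose the last tier is $\{X,Y\}$ and the earlier variables are $a_1,\dots,a_m$. If the dependences detected so far are those of $a_1\to X\to Y$, then FCI reports $X\to Y$. A larger sample may reveal a weak edge $a_1\to Y$, after which both directions fit. A still larger sample may reveal a weaker edge $a_2\to Y$ whose influence reaches $X$ only through $Y$. FCI then reports $X\leftarrow Y$.

Each round uses up an earlier variable, because that variable ends up adjacent to both $X$ and $Y$. We show that a similar accounting holds in every tier when there is no latent confounding.

### 1.2 Reusing an Earlier Variable

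Latent confounding lets the same earlier variable cause many reversals. Take a path $p\to h\to g\to X\to Y$, where $h$ is also a parent of $X$ and $Y$. Let $z$ be a child of $p$, $h$ and $g$, and let $a$ be an earlier variable.

| Step | Operation | FCI reports |
|---|---|---|
| 1 | Make the three edges into $z$ bi-directed, which preserves Markov equivalence | $X\circ\!\!-\!\!\circ Y$ |
| 2 | Add $a\to p$ | $X\to Y$ |
| 3 | Add $a\to z$ and undo step 1 | $X\circ\!\!-\!\!\circ Y$ |

Afterwards $a$ is still adjacent to neither $X$ nor $Y$. It can therefore be used with another pair $(p,z)$, placed on the side of $Y$. We arrange these steps so that almost every possible edge into the tier changes the report. We also prove that, with few exceptions, a reversal requires two new edges.

For a tier of size $w$ with $m$ earlier variables and $E=mw+w(w-1)/2$, the results under the assumptions of Section 3 are as follows.

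| | Reversals that can be forced | Reversals that suffice |
|---|---|---|
| Latent confounding allowed | $E/2-O((m+w)\sqrt w)$ | $E/2+m+w$ |
| Causal sufficiency known | $m+w^2/8-O(w)$ | $m+w(w-1)/2$ |

For example, let $w=25$ and $m=1000$. At most 1,300 reversals are needed under causal sufficiency, while 9,999 can be forced without it.

### 1.3 Outline

Section 2 collects definitions and published results. Section 3 formalizes the problem, states the lemmas, derives the theorems, and gives the matching algorithm. Section 4 concludes. The lemmas are proved in the supplement.

## 2 BACKGROUND

We assume familiarity with MAGs, m-separation and PAGs. Our MAGs have only directed and bi-directed edges. We write $\mathrm{An}(Z)$ for the ancestors of $Z$, including $Z$ itself.

**Definition** *tiers*: Tiers are an ordered partition of the observed variables. A graph *satisfies* them if every edge between two tiers is directed from the earlier tier to the later one. We allow a single tier, which expresses no knowledge.

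**Definition** *discriminating path*: A path $\langle\theta,q_1,\dots,q_k,\beta,\gamma\rangle$ with $k\ge1$ is discriminating for $\beta$ if $\theta$ and $\gamma$ are nonadjacent and every $q_i$ is both a collider on the path and a parent of $\gamma$.

**Definition** *collider-connected*: Two variables are collider-connected in a set $C$ if they are joined by a walk inside $C$ whose interior vertices are all colliders. A single edge is such a walk.

**Definition** *inclusion*: We write $G\preceq G'$ if every m-separation of $G'$ holds in $G$. For MAGs, every adjacency of $G$ is then an adjacency of $G'$.

We use the following published results.

**F1** (Richardson and Spirtes, 2002). In an ancestral graph, let $C=\mathrm{An}(Z\cup\{a,b\})$. Then $Z$ m-separates $a$ and $b$ if and only if it separates them in the undirected graph on $C$ that joins variables collider-connected in $C$. In a MAG, nonadjacent $a,b$ are m-separated by $\mathrm{An}(\{a,b\})\setminus\{a,b\}$. On any subset of its variables there is a MAG, the *margin*, with the same m-separations and ancestor relations. Replacing each bi-directed edge of a MAG by a latent common parent gives a DAG represented by that MAG.

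**F2** (Spirtes and Richardson, 1996; see Zhang and Spirtes, 2005). Consider the middle vertex of an unshielded triple, or the vertex $\beta$ of a discriminating path. If it is a collider, it lies in no set that m-separates the endpoints. Otherwise it lies in every such set. Two MAGs are Markov equivalent if and only if they have the same adjacencies, the same unshielded colliders, and the same status of $\beta$ on every path that is discriminating in both.

**F3** (a special case of Zhang and Spirtes, 2005, Lemma 1). Let $x\to z$ be an edge of a MAG. Suppose $x$ meets no bi-directed edge, every parent of $x$ is a parent of $z$, and no proper descendant of $x$ is a parent of $z$. Then changing the edge to $x\leftrightarrow z$ gives a Markov equivalent MAG.

**F4** (Chickering, 2002). An edge $x\to y$ of a DAG is *covered* if the parents of $y$ are $x$ and the parents of $x$. Reversing a covered edge gives a Markov equivalent DAG. If $G\preceq G'$ are DAGs, then $G'$ can be reached from $G$ by edge additions and covered reversals, with every intermediate graph a DAG $\preceq G'$.

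**F5** (Meek, 1995; Spirtes et al., 2000). For a discrete or linear Gaussian model on a DAG, almost every parameter value is faithful. In particular, faithful values are dense.

## 3 METHOD

Fix the tiers and two variables $X,Y$ in the same tier $B$. Let $A$ be the union of the earlier tiers, and put $w=|B|$ and $m=|A|$. A pair of variables in $A\cup B$ is *relevant* if at least one of them lies in $B$. There are $E=mw+w(w-1)/2$ relevant pairs.

Our strategy is to turn the statistical question into one about increasing sequences of MAGs. A long sequence with alternating orientations gives a lower bound for every method. A bound on all such sequences gives a guarantee for one method.

**Assumptions:** Fix one of two model families. In the discrete family, each observed variable has a fixed finite state space with at least two values, and latent variables have arbitrary finite state spaces. In the Gaussian family, the equations are linear with independent Gaussian errors of positive variance. A distribution is *admissible* if it is the observed margin of such a model on a DAG without selection, the MAG of that DAG satisfies the tiers, and the distribution is faithful to this MAG. Observations are independent and identically distributed.

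### 3.1 Verdicts and Reversals

**Definition** *verdict*: The verdict of a MAG that satisfies the tiers is the edge between $X$ and $Y$, or its absence, in the maximally informative PAG of the equivalent MAGs that satisfy the tiers. The verdict of an admissible distribution is that of its MAG.

By Andrews et al. (2020), the verdict is what FCI with tiers reports when given an independence oracle.

**Definition** *consistent method*: A method maps the first $n$ observations, possibly with independent randomness, to a verdict or to no answer. It is consistent if, under every admissible distribution, it gives the correct verdict with probability tending to one.

**Definition** *changes and reversals*: The number of changes in a sequence of verdicts is the number of unequal consecutive pairs. The number of reversals is the number of changes left after deleting all terms other than $X\to Y$ and $X\leftarrow Y$. For a method, we count these along its answers on one growing sample.

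*Under causal sufficiency*, the same definitions apply with no latent variables and with equivalent DAGs in place of equivalent MAGs.

### 3.2 Proof Concepts

**Definition** *chain*: A chain is a sequence $G_0\preceq G_1\preceq\dots\preceq G_k$ of MAGs that satisfy the tiers. Its changes and reversals are those of its sequence of verdicts.

**Definition** *traceable*: A chain is traceable if, for each $j<k$, every admissible distribution faithful to $G_j$ is a limit in total variation of admissible distributions faithful to $G_{j+1}$.

Traceability needs to be checked. A distribution can satisfy the independences of a MAG without arising from a latent variable model that the MAG represents.

### 3.3 Theoretical Results

**Lemma 1.** Suppose a traceable chain has $r$ reversals and $c$ changes. For every consistent method and every $\varepsilon>0$, there is an admissible distribution under which the method makes at least $r$ reversals and at least $c$ changes with probability at least $1-\varepsilon$.

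This is the perturbation argument of Kelly and Mayo-Wilson (2010). The next lemma supplies a long chain to which it applies.

**Lemma 2.** Let $s,k\ge1$ satisfy $k(4s+3)\le w-2$, and put
$$\Pi=2skm+4s^2k(k-1).$$
There is a traceable chain with $2\Pi$ changes and at least $\Pi-1$ reversals. Each of its graphs has at most three bi-directed edges.

The construction repeats the steps of Section 1.2 in $k$ batches. Most variables of a finished batch then play the role of earlier variables for later batches. The numerical example in Section 1.2 takes $s=5$ and $k=1$.

**Lemma 3.** Let $G\preceq G'$ be MAGs that satisfy the tiers.

(i) If they have the same relevant adjacencies, they have the same verdict.

(ii) Suppose $G'$ has exactly one more relevant adjacency than $G$. If the verdict of $G$ is $X\to Y$ and that of $G'$ is $X\leftarrow Y$, then the new adjacency involves $X$.

For DAGs, the fact that one edge cannot produce a reversal follows from F4, whose one-edge case is due to Kočka et al. (2001). For MAGs we argue directly. We splice the two ancestor relations into a partial order that obeys the orientation rules for one graph but gives the orientation of the other. This contradicts the completeness theorem of Andrews et al. (2020).

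**Lemma 4.** Under causal sufficiency, every chain of DAGs has at most $m+w(w-1)/2$ reversals, and some traceable chain has at least $m+w^2/8-O(w)$.

**Lemma 5.** For every $\varepsilon>0$, Algorithm 1 below is consistent. Under every admissible distribution, with probability at least $1-\varepsilon$, its answers are the verdicts of a chain, up to repetitions.

Lemmas 1 and 5 hold both with and without causal sufficiency. All constants in the $O(\cdot)$ terms are absolute.

**Theorem 1.** Let $\varepsilon>0$, and allow latent confounding under the assumptions above.

(i) For every consistent method there is an admissible distribution under which, with probability at least $1-\varepsilon$, the method makes at least $E/2-O((m+w)\sqrt w)$ reversals and at least $E-O((m+w)\sqrt w)$ changes.

(ii) There is a consistent method that, under every admissible distribution and with probability at least $1-\varepsilon$, makes at most $E/2+m+w$ reversals and at most $E$ changes.

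*Proof.* For (i), take $s=\lfloor\sqrt w\rfloor$ and $k=\lfloor(w-2)/(4s+3)\rfloor$. If $k=0$, then $w$ is bounded and the claim is vacuous for a suitable constant. Otherwise $4sk=w-O(\sqrt w)$, so
$$\Pi=\frac{m(4sk)}2+\frac{(4sk)(4sk-4s)}4=\frac E2-O((m+w)\sqrt w).$$
Lemmas 1 and 2 give the claim.

For (ii), by Lemma 5 it suffices to bound every chain. Adjacencies are never lost along a chain. By Lemma 3(i), each change adds a relevant adjacency, so there are at most $E$ changes.

Now keep only the graphs whose verdict is a directed edge, and let $r$ be the number of reversals. By Lemma 3(ii) and its mirror image, each reversal adds at least two relevant adjacencies unless it adds one that involves $X$ or $Y$. Fewer than $2(m+w)$ relevant pairs involve $X$ or $Y$. Hence $2r-2(m+w)\le E$. □

Since $E\ge w(m+w)/4$, the bounds agree up to a factor $1+O(w^{-1/2})$ as $w\to\infty$, uniformly in $m$. With a single tier, both give $(1/4+o(1))w^2$ reversals.

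**Theorem 2.** Let $\varepsilon>0$, and add causal sufficiency to the assumptions. For every consistent method, some admissible distribution forces at least $m+w^2/8-O(w)$ reversals with probability at least $1-\varepsilon$. Some consistent method makes at most $m+w(w-1)/2$ reversals with probability at least $1-\varepsilon$ under every admissible distribution.

*Proof.* Combine Lemma 4 with Lemmas 1 and 5. □

### 3.4 FCI with Few Reversals

Let $\vartheta$ be the vector of observed cell probabilities, or the observed covariance matrix. We use a confidence sequence (Robbins, 1970). This consists of nonempty closed subsets $C_n$ of the parameter space, computed from the first $n$ observations, that shrink to $\vartheta$ almost surely and satisfy $\sum_n\Pr(\vartheta\notin C_n)\le\varepsilon$. The supplement gives explicit choices.

**Algorithm 1.** At sample size $n$:

1. Let $t$ be the least index such that $\widehat C_n=C_t\cap\dots\cap C_n$ is nonempty.
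2. Let $I_n$ be the set of statements $a\perp\!\!\!\perp b\mid Z$ that each hold at some point of $\widehat C_n$.
3. If $I_n$ is exactly the set of m-separations of a MAG that satisfies the tiers, run FCI with tiers using $I_n$ as its oracle and report the verdict.
4. Otherwise repeat the previous answer, if there is one.

Under causal sufficiency, step 3 requires a DAG and reports its verdict. The policy of waiting until the established dependences call for a new graph follows Schulte et al. (2010) and Kelly and Mayo-Wilson (2010); see also Genin and Kelly (2017). We make no claim that Algorithm 1 is computationally efficient.

## 4 CONCLUSIONS

The completeness of FCI with tiers describes where its output ends up. We have determined, up to lower-order terms, how often any method with the same limit must reverse an edge on the way there. The answer is half the number of possible edges into the tier. Later tiers contribute nothing. When $m$ is large, each earlier variable costs one reversal under causal sufficiency, and $w/2-o(w)$ reversals when latent confounding is allowed.

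The lower bounds are worst-case statements. They use successively weaker dependences and do not bound the sample sizes at which reversals occur. A substantially better guarantee therefore requires further assumptions, such as sparsity or a minimum strength of dependence. The coefficient of $w^2$ under causal sufficiency remains open.

## SUPPLEMENT

### S.1 Proof of Lemma 1

Let the chain be $G_0,\dots,G_k$, with verdicts $v_0,\dots,v_k$. We choose admissible distributions $P_j$ faithful to $G_j$, and sample sizes $n_0<\dots<n_k$, such that
$$P_j(\text{the answer at } n_i \text{ is not } v_i)<\frac{\varepsilon}{k+1}\qquad\text{for all } i\le j.$$

F1 and F5 provide $P_0$, and consistency provides $n_0$. For fixed sample sizes, these probabilities are continuous in total variation. Traceability therefore provides $P_{j+1}$ close enough to $P_j$ to keep the inequalities for $i\le j$. Consistency then provides $n_{j+1}$.

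Under $P_k$, all $k+1$ specified answers occur with probability at least $1-\varepsilon$. A sequence has at least as many changes and reversals as any of its subsequences. □

### S.2 Proof of Lemma 2

Variables in later tiers stay isolated. Variables in $A$ receive only outgoing edges into $B$, so every graph below satisfies the tiers.

**State between batches.** The current graph is a DAG with these properties:

- $X$ and $Y$ are adjacent, have the same set $U$ of other parents, and have no other children.
- The unused variables of $B$ are isolated.

We also keep a *pool* of variables, disjoint from $U$. Initially the only edge is $X\to Y$, the set $U$ is empty, and the pool is $A$.

**Opening a batch.** Take $4s+3$ unused variables: $h,g,g'$ and pairs $(p_i,z_i)$ for $1\le i\le 2s$. The edge between $X$ and $Y$ is covered, so we may orient it as $X\to Y$. Add edges to obtain the following structure:

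- $g\to X\to Y\to g'$, and each of these four variables has $U\cup\{h\}$ as its other parents.
- The parents of $h$ are $p_1,\dots,p_{2s}$.
- The parents of $p_i$ form a subset $R_i$ of the pool, initially empty.
- The parents of $z_i$ are $R_i\cup U\cup\{h,p_1,\dots,p_{2s}\}$, together with $g$ if $i$ is odd and $g'$ if $i$ is even.

Call this a *resting DAG*. No member of $U$ or of the pool is a descendant of a batch variable. Three covered reversals turn the path into $g\leftarrow X\leftarrow Y\leftarrow g'$. Hence the verdict is $X\circ\!\!-\!\!\circ Y$.

**A push.** Let $i$ be odd, let $a$ be a pool variable outside $R_i$, and write $p=p_i$ and $z=z_i$. Orient the path away from $g$. Make $g\to z$, $h\to z$ and $p\to z$ bi-directed, in that order.

F3 applies each time. The parent sets of $g$, $h$ and $p$ are $U\cup\{h\}$, $\{p_1,\dots,p_{2s}\}$ and $R_i$. At the moment each variable is treated, its parents are parents of $z$ and none of its proper descendants is. The result is thus Markov equivalent to the resting DAG.

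Now add $a\to p$, and call the result the *pushed graph*. It is ancestral, since $z$ has no children and none of $p,h,g$ is an ancestor of $z$. It is also maximal. Indeed, an inducing path between nonadjacent vertices of an ancestral graph has at least two interior vertices, so it has an interior bi-directed edge. Such an edge contains $z$, which is an ancestor of no other vertex.

We claim that the verdict of the pushed graph is $X\to Y$. The variables $a$ and $z$ are nonadjacent, and conditioning on $g$ opens $a\to p\leftrightarrow z$. So $g$ lies in no set that m-separates them. By F1, $g$ is an ancestor of $z$ in no equivalent MAG, and the edge between them always has an arrowhead at $g$. The unshielded non-colliders $\langle z,g,X\rangle$ and $\langle g,X,Y\rangle$ then force $g\to X\to Y$.

Finally, add $a\to z$. This graph is what the three applications of F3 produce from the resting DAG with $a$ added to $R_i$. So it is equivalent to that resting DAG, which we take as the next member of the chain.

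For even $i$, the mirror image gives the verdict $X\leftarrow Y$. We perform one push for each pair $(i,a)$, alternating between odd and even $i$.

**Closing a batch.** Orient the path away from $g$, and add $g\to Y$ and $g\to g'$. Reverse $X\to Y$ and then $Y\to g'$; both reversals are covered. Add $g'\to X$. The state between batches is restored with $U\cup\{h,g,g'\}$ in place of $U$. Put all $p_i$ and $z_i$ into the pool.

**Counting.** In batch $t=0,\dots,k-1$, the pool has $m+4st$ members. The total number of pushes is
$$\sum_{t=0}^{k-1}2s(m+4st)=\Pi.$$
The resting DAGs and pushed graphs form a chain with $2\Pi$ changes and at least $\Pi-1$ reversals.

**Traceability.** Let $P$ be admissible and faithful to one member of the chain. If the next member is a DAG, then $P$ is Markov to that DAG and so belongs to its model. F5 gives the required approximation.

Otherwise the next member is a pushed graph, say with $i$ odd. Then $P$ is generated by structural equations on the preceding resting DAG, with the path oriented away from $g$. In the discrete case, take the errors to have finitely many values.

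Use the errors of $p$, $h$ and $g$ as the three latent variables shared with $z$. From these and its remaining parents, $z$ can compute first $p$, then $h$, then $g$, and then apply its original equation. If the original equations are linear, so is the new one. Thus the latent variable DAG of the pushed graph generates $P$, with the edge $a\to p$ unused and with parameters possibly on the boundary of the parameter space. By F5, arbitrarily small perturbations of these parameters are faithful. The observed distribution depends continuously on them. □

### S.3 Reduced Graphs and Partial Orders

Given a MAG $G$ that satisfies the tiers, delete the later tiers and all edges inside $A$. Call the result $K$ *reduced*. This is the removal operation of Andrews et al. (2020). It gives a MAG, because an inducing path of $K$ is one of $G$, and none joins two members of $A$.

For a relevant pair $a,b$, call $S\subseteq B\setminus\{a,b\}$ a *separator* if $S\cup(A\setminus\{a,b\})$ m-separates the pair. The graphs $G$ and $K$ have the same separators. Later tiers do not matter by F1, and a path starting in $B$ is blocked at its first vertex in $A$ unless it ends there. Thus $G\preceq G'$ implies that every separator in $K'$ is a separator in $K$.

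Conditioning on a member of $A$ never opens a path in a reduced graph. F1 and F2 therefore give three properties.

- **P1.** A nonadjacent relevant pair has the separator $S_K(a,b)=(\mathrm{An}_K(\{a,b\})\cap B)\setminus\{a,b\}$.
- **P2.** If $S$ is a separator of $a,b$, so is $(\mathrm{An}_K(S\cup\{a,b\})\cap B)\setminus\{a,b\}$.
- **P3.** Two reduced MAGs with the same adjacencies are Markov equivalent if every nonadjacent relevant pair has a common separator.

We use the completeness theorem in the following form.

**F6** (Andrews et al., 2020, Theorem 1 and Algorithms 1–2). The verdict of $G$ is produced by this procedure. Start with the adjacencies of $K$, direct the edges from $A$ to $B$, and put circles elsewhere. Orient the unshielded colliders of $K$. Then exhaustively apply rules R1–R4 and R8–R10 of Zhang (2008). On a discriminating path with a circle at $\beta$ on its last edge, R4 orients $q_k\leftrightarrow\beta\leftrightarrow\gamma$ if $\beta$ is a collider in $K$, and $\beta\to\gamma$ otherwise. Every mark produced is a mark of $K$, and the output depends only on the equivalence class of $K$.

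Lemma 3(i) follows at once from P3 and F6.

For part (ii), we read separators as constraints on an ancestor relation, in the spirit of Claassen and Heskes (2011). Let $\sqsubseteq$ be a partial order on $B$. By convention, no member of $B$ is below a member of $A$. Define $K_\sqsubseteq$ by reorienting the edges of $K$ inside $B$: an edge becomes $x\to y$ if $x\sqsubseteq y$, and $x\leftrightarrow y$ if its endpoints are incomparable. This graph is ancestral.

**Lemma 6.** Suppose the following hold for every nonadjacent relevant pair $a,b$ of $K$ and every $z\in B\setminus\{a,b\}$.

- **O1.** If $z$ lies in every separator of $a,b$, then $z\sqsubseteq a$ or $z\sqsubseteq b$.
- **O2.** If $z$ lies in no separator of $a,b$, then $z\not\sqsubseteq a$ and $z\not\sqsubseteq b$.

Suppose also:

- **O3.** If a path is discriminating for $\beta\in B$ in both $K$ and $K_\sqsubseteq$, and its last edge in $K$ is $\beta\to\gamma$, then $\beta\sqsubseteq\gamma$.

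If the verdict of $K$ is $X\to Y$, then $X\sqsubseteq Y$.

*Proof.* By F2, O1 and O2, the graphs $K$ and $K_\sqsubseteq$ have the same unshielded colliders. Triples with their middle vertex in $A$, or both endpoints in $A$, agree automatically. We show by induction that every mark produced in F6 belongs to $K_\sqsubseteq$.

The rules other than R4 are valid in any ancestral graph that has these adjacencies, these unshielded colliders, and the marks produced so far. R1 uses an unshielded non-collider. R2 and R8 exclude directed and almost directed cycles. R3 combines these two arguments. R9 and R10 also use the fact that a path of non-colliders is directed once its first edge is directed forward.

When R4 applies, its path is discriminating in both graphs. If $\beta$ is a non-collider in $K$, then O3 gives the required edge. If it is a collider, then O2 gives $\beta\not\sqsubseteq\gamma$. Since $q_k\sqsubseteq\gamma$ and $q_k\not\sqsubseteq\beta$, we also have $\beta\not\sqsubseteq q_k$ and $\gamma\not\sqsubseteq\beta$. Hence $q_k\leftrightarrow\beta\leftrightarrow\gamma$ in $K_\sqsubseteq$. □

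### S.4 Proof of Lemma 3(ii)

Let $K,K'$ be the reduced graphs and let $\{u,v\}$ be the new adjacency. Suppose, for a contradiction, that $X\notin\{u,v\}$. Write $\le$ and $\le'$ for the ancestor relations of $K$ and $K'$ on $B$, and abbreviate $S_{K'}$ to $S'$.

**The spliced order.** Let $W\subseteq B$ be closed under $\le'$-ancestors. Define $z\sqsubseteq y$ to hold in exactly three situations:

- $z,y\in W$ and $z\le y$;
- $z,y\notin W$ and $z\le' y$;
- $z\in W$, $y\notin W$, and $z\le t\le' y$ for some $t\in B$.

This is a partial order. It restricts to a partial order on $W$ and on its complement, and nothing outside $W$ is below anything in $W$. The third situation is preserved by composing with the first on the left or the second on the right. We will use three immediate properties, for $z,y\in B$.

- **S1.** If $z\in W$ and $z\le y$, then $z\sqsubseteq y$.
- **S2.** If $y\notin W$ and $z\le' y$, then $z\sqsubseteq y$.
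- **S3.** If $z\sqsubseteq y$, then $z\le t\le' y$ for some $t$. If $y\in W$, we may take $t=y$.

Let $D$ be the set of descendants of $X$ in $K'$, including $X$. Put $V_0=B\setminus D$ and $V_1=V_0\cup\{X\}$. Both sets are closed under $\le'$-ancestors, and $Y\in V_0$.

**Case 1: $u,v\in A\cup V_0$, and they have a separator in $K$ contained in $V_0$.**

Take $W=V_0$. Then $Y\sqsubseteq X$ by S2. We verify O1–O3 for $K$, so that Lemma 6 gives the contradiction $X\sqsubseteq Y$.

Every nonadjacent relevant pair of $K$ inside $A\cup V_0$ has a separator contained in $V_0$. For $\{u,v\}$ this is the case assumption, and for any other pair we use $S'(a,b)$. A nonadjacent pair that meets $D$ is not $\{u,v\}$, so $S'(a,b)$ is a separator for it in $K$.

*O1.* Suppose $z$ lies in every separator. By P1, $z\le a$ or $z\le b$. If $z\in V_0$, then S1 applies. If $z\in D$, the pair must meet $D$, so $z\in S'(a,b)$. Thus $z$ is a $K'$-ancestor of $a$ or $b$. That endpoint lies in $D$, and S2 applies.

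*O2.* Suppose $z\sqsubseteq a$. If $a\in V_0$, then $z\le a$, and P1 gives a separator containing $z$. If $a\in D$, then S3 makes $z$ a $K$-ancestor of a member of $S'(a,b)\cup\{a,b\}$. Now P2 gives a separator containing $z$.

*O3.* Let $\langle\theta,q_1,\dots,q_k,\beta,\gamma\rangle$ be as in O3, and suppose $\beta\not\sqsubseteq\gamma$. By S1, $\beta\in D$. By O1, $\beta\sqsubseteq\theta$, so $\theta\in D$. Hence $\theta,\gamma$ are nonadjacent in $K'$ as well.

By F2, applied to the path and to the shorter paths $\langle\theta,q_1,\dots,q_i,\gamma\rangle$, every separator of $\theta,\gamma$ in $K$ contains $\beta$ and all the $q_i$. So the path lies in $C=\mathrm{An}_{K'}(\{\theta,\gamma\})$.

Consider the sequence $\theta,q_1,\dots,q_k,\beta$. Its consecutive members are $\sqsubseteq$-incomparable. Indeed, the $q_i$ are colliders in $K_\sqsubseteq$, and either of $\theta\sqsubseteq q_1$ and $\beta\sqsubseteq q_k$ would imply $\beta\sqsubseteq\gamma$.

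We need one observation. *If $x,x'$ are distinct $\le'$-maximal members of a block $Z$ of consecutive terms, then a bi-directed walk of $K'$ joins them inside $C$.* To see this, note that the terms between them are colliders in $K$. So no separator in $K$, and hence none in $K'$, contains $Z\setminus\{x,x'\}$. By F1, they are collider-connected in $K'$ within $\mathrm{An}_{K'}(Z)\subseteq C$. Neither has a child in $\mathrm{An}_{K'}(Z)$, so the walk is bi-directed.

Now let $d,d'\in D$ be terms of the sequence with only members of $V_0$ between them. We claim that a bi-directed walk of $K'$ joins them inside $C$.

- If they are $\le'$-incomparable, both are maximal in the block from $d$ to $d'$, and the observation applies.
- Otherwise, say $d'\le' d$. They are then not consecutive. Let $t_1$ be the neighbor of $d$ in the block. By S2 and incomparability, $t_1\not\le' d$. Choose $t$ with $t_1\le' t$ that is $\le'$-maximal among the interior terms. Then $t$ is an ancestor of neither $d$ nor $d'$ in $K'$. Apply the observation to $d,t$ in the block without $d'$, and to $t,d'$ in the block without $d$.

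Concatenating these walks joins $\theta$ to $\beta$ by a bi-directed walk inside $C$. Since $\beta\in D$ and $\beta\not\sqsubseteq\gamma$, the edge between $\beta$ and $\gamma$ in $K'$ has an arrowhead at $\beta$. Thus $\theta$ and $\gamma$ are collider-connected in $C$. By F1, this contradicts their nonadjacency in $K'$.

**Case 2: Case 1 does not hold.**

Let $L'$ be the subgraph of $K'$ induced by the ancestral set $A\cup V_1$. We first construct a reduced MAG $N$ that is Markov equivalent to $L'$ and whose ancestor relation on $V_1$ is $\le$.

Let $L$ be the margin of $K$ on $A\cup V_1$. It is reduced, because the empty set m-separates each member of $A$ from its non-descendants. Every separator of $L'$ is one of $L$, and $L$ retains the adjacencies of $K$ on these variables. If $L$ and $L'$ have the same adjacencies, take $N=L$ and use P3.

Otherwise $L$ lacks exactly the adjacency $\{u,v\}$. Then $u,v\in A\cup V_0$, and they have no separator contained in $V_0$. Apply F1 to the conditioning set $\mathrm{An}_L(\{u,v\})\setminus\{u,v,X\}$. It yields a walk $\omega$ of $L$ from $u$ to $v$, inside $\mathrm{An}_L(\{u,v\})$, whose interior vertices other than $X$ are colliders.

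Form $N$ by adding an edge between $u$ and $v$. Direct it from ancestor to descendant if one is an ancestor of the other in $L$, and make it bi-directed otherwise. This preserves ancestrality and all ancestor relations. If $\omega$ has a tail at an endpoint, that endpoint is an ancestor of the other. So every arrowhead of the new edge is an arrowhead of $\omega$. In particular, the new edge has no arrowhead at a member of $A$.

Replace the new edge by $\omega$ wherever it occurs in a walk. This shows that two variables collider-connected in an ancestral set of $N$ are, in the same set of $L$, either collider-connected to each other or both collider-connected to $X$. By F1, every separator of $L$ that omits $X$ is a separator of $N$.

For a nonadjacent relevant pair of $L'$, the separator $S'(a,b)$ omits $X$, because $X$ has no children in $L'$. It is therefore a separator in $N$. Hence $N$ is maximal, and P3 shows that it is equivalent to $L'$. In particular, the separators of $N$ are those of $K'$ contained in $V_1$.

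Now take $W=\mathrm{An}_{K'}(\{X\})\cap B$, a subset of $V_1$. Then $X\sqsubseteq Y$ by S1. We verify O1–O3 for $K'$, so that Lemma 6, with $X$ and $Y$ exchanged, gives the contradiction $Y\sqsubseteq X$.

*O1.* Suppose $z$ lies in every separator of $a,b$ in $K'$. By P1, we may assume $z\le' b$. If $b\notin W$, use S2. Otherwise $z\in W$. If $a\in D\setminus\{X\}$, then $z\le' X\le' a$, and S2 applies again. In the remaining case, $a,b\in A\cup V_1$. Then $z$ lies in every separator in $N$, so $z\le a$ or $z\le b$, and S1 applies.

*O2.* Suppose $z$ lies in no separator in $K'$, but $z\sqsubseteq a$. By P1, $z$ is a $K'$-ancestor of neither $a$ nor $b$. Hence $z\in W$, and so neither $a$ nor $b$ lies in $D$. The set $S'(a,b)$ is therefore a separator in $N$. By S3, $z$ is an $N$-ancestor of a member of $S'(a,b)\cup\{a,b\}$. By P2, $z$ lies in a separator of $N$, and hence of $K'$. This is a contradiction.

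*O3.* Let the path be discriminating in $K'$ and $K'_\sqsubseteq$, with $\beta\to\gamma$ in $K'$. If $\gamma\notin W$, use S2. Otherwise $\beta$ and all the $q_i$ lie in $W$. Also $\theta\notin D$, since in $K'$ the variable $q_1$ is an ancestor of $X$ but not of $\theta$. Thus the path lies in $N$.

The orders $\sqsubseteq$ and $\le$ agree on $W$, and by S1, $q_1\not\sqsubseteq\theta$ implies $q_1\not\le\theta$. So the path is discriminating in $N$. By F2, $\beta$ is a non-collider there, which makes it an ancestor of $\gamma$. Hence $\beta\sqsubseteq\gamma$.

Both cases are impossible, so $X\in\{u,v\}$. □

### S.5 Proof of Lemma 4

We use two standard facts. DAGs are Markov equivalent exactly when they have the same adjacencies and unshielded colliders. A graph has an acyclic orientation without unshielded colliders exactly when it is chordal, and then any prescribed vertex can be made a source.

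**Lower bound.** Put $\ell=\lfloor w/2\rfloor-1$. Form two arms $x_0=X,x_1,\dots,x_\ell$ and $y_0=Y,y_1,\dots,y_\ell$, joined by the edge between $X$ and $Y$. For $j\ge1$, give $x_j$ a counter $r_j$, initially $j-1$, and make it adjacent to the $x_i$ with $r_j\le i<j$. Build the other arm in the same way, with its own counters.

Orienting an arm from higher to lower indices creates no unshielded collider, so each arm is chordal. Orient the first arm in this way and take $X\to Y$. Orient the second arm without unshielded colliders and with $Y$ as its source. The whole DAG has no unshielded collider, and it is equivalent to the orientation with the roles of the arms exchanged.

If $r_j\ge2$, put $i=r_j-2$ and add $x_j\to x_i$. This creates the unshielded collider $x_j\to x_i\leftarrow x_{i+1}$. Follow $x_j\to x_i$ by a shortest directed path from $x_i$ to $Y$. Every consecutive triple on this path is an unshielded non-collider, so the verdict is $X\to Y$. Adding $x_j\to x_{i+1}$ restores the original form, with $r_j$ reduced by two.

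Each arm allows $\sum_{j=1}^{\ell}\lfloor(j-1)/2\rfloor=\lfloor(\ell-1)^2/4\rfloor$ such steps. Alternate between the arms.

Then take each $a\in A$ in turn. To obtain the verdict $X\to Y$, orient $B$ with $X\to Y$ and add $a\to X$. For the opposite verdict, use the mirror image. Afterwards make $a$ a parent of all of $B$, so that both orientations are again equivalent.

This gives $m+2\lfloor(\ell-1)^2/4\rfloor=m+w^2/8-O(w)$ alternating directed verdicts. A chain of DAGs is traceable by F5.

**Upper bound.** Take a chain $G_0,\dots,G_r$ with alternating directed verdicts, and reduce its graphs. Following the dummy variable device of Andrews et al. (2020), add two nonadjacent variables $e_1,e_2$ as parents of every member of $A$. Call the results $K_j^+$.

We have $K_j^+\preceq K_{j+1}^+$. To check this, order $K_{j+1}^+$ topologically with the dummies first, then $A$, then $B$. Each nonadjacent pair is d-separated by the other predecessors of its later member. These statements also hold in $K_j^+$: for relevant pairs they are statements about separators, and for the other pairs they hold by construction. They imply all d-separations of $K_{j+1}^+$ by the graphoid axioms (Pearl, 1988).

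By F4, we can join the $K_j^+$ by edge additions and covered reversals. No added edge meets a dummy or lies inside $A$. An added edge between $a\in A$ and $b\in B$ must be $a\to b$, since $\langle e_1,a,b\rangle$ is an unshielded non-collider in the target graph. No edge meeting $A$ is ever covered, so all reversals occur inside $B$.

Between $K_j^+$ and $K_{j+1}^+$, choose a moment $\tau_j$ at which the edge between $X$ and $Y$ is reversed. At that moment $X$ and $Y$ have the same set $J_j$ of parents in $A$. Let $\varphi_j$ be $|J_j|$ plus the number of edges inside $B$. Both terms are nondecreasing in $j$, and
$$1\le\varphi_j\le m+w(w-1)/2.$$
It remains to prove $\varphi_j<\varphi_{j+1}$.

Suppose instead that they are equal. Then $J_j=J_{j+1}=J$, and no edge inside $B$ is added between $\tau_j$ and $\tau_{j+1}$. Call $R\subseteq B$ *homogeneous* if it contains $X$ and $Y$, induces no unshielded collider, and all its members have the same parents in $B\setminus R$. The intersection of two homogeneous sets is homogeneous.

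Consider the reversal of a covered edge $p\to q$. A homogeneous set $R$ that contains both or neither of $p,q$ stays homogeneous. If it contains exactly one, then $R\cup\{p,q\}$ is homogeneous before and after the reversal. The condition on outside parents holds because the edge is covered. No unshielded collider is introduced, for the following reasons.

- If $q$ is the new member, it has no child in $R$. Its parents in $R$ are $p$ and the parents of $p$ in $R$, and these are pairwise adjacent.
- If $p$ is the new member, it is a parent of all of $R$.

In either case, the new member has the same parents in $A$ as an old member.

Start from $\{X,Y\}$ at $\tau_j$ and move forward to $K_{j+1}^+$. We obtain a homogeneous set in which every member's set of parents in $A$ contains $J$. Start from $\{X,Y\}$ at $\tau_{j+1}$ and move backward to $K_{j+1}^+$. We obtain a homogeneous set in which every member's set of parents in $A$ is contained in $J$.

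Their intersection $R$ contains $X$ and $Y$ and induces no unshielded collider. In $G_{j+1}$, all its members have the same parents outside $R$. Reorient $R$ acyclically, without unshielded colliders and with the edge between $X$ and $Y$ reversed. The outside parents are common to all of $R$, so this creates no cycle and changes no unshielded collider. The result is an equivalent DAG that satisfies the tiers. This contradicts the directed verdict of $G_{j+1}$. □

### S.6 Proof of Lemma 5

We first give the confidence sets. In the discrete case, take the closed ball around the empirical frequencies whose Hoeffding error bound is $\varepsilon/(2n^2)$. In the Gaussian case, let $\widehat\Sigma_n$ be the sample covariance and take
$$C_n=\{\Sigma\succ0:\ \|\Sigma^{-1/2}\widehat\Sigma_n\Sigma^{-1/2}-I\|\le\delta_n\}.$$
Here $\delta_n$ is the $1-\varepsil/(2n^2)$ quantile of this operator norm at the true covariance, whose distribution does not depend on that covariance. Exponential concentration gives $\delta_n\to0$. In both cases the error probabilities sum to less than $\varepsilon$.

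By the Borel–Cantelli lemma, almost surely only finitely many $C_j$ omit $\vartheta$, and the sets shrink to $\vartheta$. Each set that omits $\vartheta$ is closed, so it is disjoint from $C_n$ for all large $n$. Step 1 therefore eventually discards all such sets, after which $\vartheta\in\widehat C_n\subseteq C_n$.

There are finitely many independence statements, and each defines a closed set of parameters. Hence $I_n$ eventually equals the set of true statements. By faithfulness, the algorithm then gives the correct verdict.

With probability at least $1-\varepsilon$, every $C_n$ contains $\vartheta$. On this event $t=1$ throughout, so the sets $\widehat C_n$ and $I_n$ decrease with $n$. The graphs used in step 3 therefore form a chain. □
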